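# Intermediate Gradient Methods for Every Convex Set and Every Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

On Euclidean balls, the intermediate gradient methods of Devolder, Glineur and Nesterov gain one power of the iteration count in speed for each power lost in error accumulation. We prove that this trade-off holds for an arbitrary compact convex set and an arbitrary, unrelated norm. No prox-function is assumed.

Let $\rho_k$ be the best accuracy obtainable with $k$ exact subgradient calls for nonsmooth convex functions on the set, and let $\bar\rho_k$ be the average of $\rho_0,\dots,\rho_{k-1}$. For every $\theta\in[1,k]$ we construct a method that makes $k$ calls to a $(\delta,L)$-oracle and has error at most $k^{o(1)}L\bar\rho_k^2/\theta+\theta\delta$. The factor $k^{o(1)}$ is independent of the set, the norm and the dimension. With the best $\theta$, this matches a lower bound of the same form in $\rho_k$.

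It follows that the nonsmooth, smooth and inexact problems determine each other's convergence exponents, as long as the nonsmooth rate is not faster than $1/k$. In this range, every robust method can be accelerated and every fast method can be made robust.

## 1 Introduction

Our subject is the problem

$$f^*=\inf_{x\in Q}f(x), \tag{1.1}$$

where $Q$ is a compact convex subset of a finite-dimensional space $E$ and $f$ is convex on $Q$. The space carries a norm $\|\cdot\|$ that need not be related to $Q$. We call the pair $(Q,\|\cdot\|)$ a *geometry*.

After a translation and a scaling, $0\in Q$ and $Q$ has diameter $1$. For diameter $D$, replace $L$ by $LD^2$ below. A linear functional is called *unit* if its dual norm is at most $1$.

### 1.1 Inexact and nonsmooth oracles

**Definition 1** ([2]) A $(\delta,L)$-*oracle* for $f$ answers a query $y\in Q$ with an affine function $m_y$ such that

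$$0\le f(x)-m_y(x)\le \tfrac L2\|x-y\|^2+\delta\qquad\text{for all }x\in Q. \tag{1.2}$$

A *$k$-call method* is a deterministic rule that makes at most $k$ queries in $Q$ and outputs a point of $Q$. Its guarantee must hold for all admissible answers. Only oracle calls are counted. We compare two minimax risks.

- $\mathcal R_k(L,\delta)$ is the infimum of the worst-case errors of $k$-call methods using a $(\delta,L)$-oracle. The case $\delta=0$ is smooth optimization with exact gradients.
- $\rho_k$ is the same quantity for $1$-Lipschitz convex functions on $E$, when the oracle returns the exact value and a subgradient.

Put $\bar\rho_k=\frac1k\sum_{j=0}^{k-1}\rho_j$. The sequence $\rho_k$ is nonincreasing and $\frac12\le\rho_0\le1$. Hence $k\bar\rho_k$ is nondecreasing and at least $\frac12$.

### 1.2 Earlier results

Devolder, Glineur and Nesterov [1] use a strongly convex prox-function to obtain errors $O(Lk^{-p}+k^q\delta)$ with $q=p-1$, for every $p\in[1,2]$. In Euclidean space the inequality $q\ge p-1$ is necessary [2]. The reason is that a robust smooth method also solves nonsmooth problems, whose complexity is known [3].

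Outside the Euclidean case, two kinds of results are available.

- **Particular geometries.** Nearly matching bounds are known for $\ell_p$-balls in their own norm [3, 4, 5]. The case of an $\ell_p$-ball with a different $\ell_q$-norm was treated recently, for nonsmooth problems in [6] and for smooth ones in [7]; see also [8]. These works show that the classical prox-methods can be suboptimal.
- **General geometries, in the online model.** Mirror descent has nearly optimal regret for every symmetric set and every norm [9]. An online adversary may change the function at each step, so this does not imply optimality for (1.1). Sridharan [10, Chapter 9] obtains offline optimality under additional assumptions.

### 1.3 What holds in a general geometry?

The argument of [2] turns a smooth method into a nonsmooth one. We prove a converse: the existence of good nonsmooth methods yields the whole range of intermediate methods.

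**Theorem 1** *There are absolute constants $c,C>0$ such that the following holds, with $\omega(k)=C\exp\big(C(\ln k)^{4/5}\big)$, for every geometry, every $k\ge1$ and every $L>0$.*

*(a) For every $\theta\in[1,k]$ there is a $k$-call method, independent of $\delta$, whose output satisfies*

$$f(y)-f^*\le \omega(k)\frac{L\bar\rho_k^2}{\theta}+\theta\delta. \tag{1.3}$$

*(b) For every $\delta\ge0$,*

$$c\left(\frac{L\rho_k^2}{k\ln(2k)}+\rho_k\sqrt{L\delta}+\delta\right)\le\mathcal R_k(L,\delta)\le\omega(k)\left(\frac{L\bar\rho_k^2}{k}+\bar\rho_k\sqrt{L\delta}\right)+\delta .$$

The choice $\theta=1$ gives a method without error accumulation, and $\theta=k$ gives a fast method. For Euclidean balls of large dimension, $\bar\rho_k$ is of order $k^{-1/2}$, and $\theta=k^{p-1}$ recovers the exponents of [1].

The difficulty is that a nonsmooth method guarantees something only when its answers come exactly from one convex function. The cuts produced by an accelerated scheme do not have this property. Our main step, Theorem 4, shows that this consistency is worth only a subpolynomial factor, in any geometry.

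### 1.4 Organization of the paper

Section 2 describes an intermediate method driven by a cutting game. Section 3 proves the lower bound. Section 4 bounds the value of the game by a combinatorial rank. These sections adapt known techniques, which are credited where they are used.

Sections 5 and 6 contain the main new arguments and bound the rank by the nonsmooth complexity. Section 7 proves Theorem 1 and draws its consequences.

## 2 An intermediate method without prox-function

### 2.1 The cutting game

A *cut* is an affine function $\varphi$ with unit linear part and $|\varphi|\le1$ on $Q$. For nonempty closed convex $S\subset Q$, set $V_0(S)=0$ and

$$V_{n+1}(S)=\min_{z\in Q}\ \sup_\varphi\ \big\{\varphi(z)+V_n(S\cap\{\varphi\le0\})\big\}. \tag{2.1}$$

The supremum is over cuts that leave the intersection nonempty. Write $V_n=V_n(Q)$.

A player who chooses the minimizers $z_t$ in (2.1), and receives cuts $\varphi_t$ in response, ensures that

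$$\sum_{t=1}^n\varphi_t(z_t)\le V_n\qquad\text{whenever}\qquad Q\cap\bigcap_{t\le n}\{\varphi_t\le0\}\ne\emptyset. \tag{2.2}$$

### 2.2 The method

Fix integers $n,J\ge1$, a parameter $\theta\ge1$ and a radius $\Delta>V_n/n$. Let $\tau=1/\theta$.

**Algorithm 1** Test of a level $\lambda$, started at $y_0\in Q$

1. Set $y=y_0$ and start an $n$-round cutting game.
2. Let $z$ be the player's current move. Query $x=(1-\tau)y+\tau z$ and put $H=\{w\in Q:m_x(w)\le\lambda\}$. If $H$ is empty, *reject*.
3. **Short step.** If $\operatorname{dist}(z,H)<\Delta$, take a nearest point $w\in H$ and replace $y$ by $(1-\tau)y+\tau w$. After $\lceil\theta J\rceil$ short steps, *accept* and return $y$.
4. **Cut.** Otherwise give the player a cut $\varphi$ with $\max_H\varphi=0$ and $\varphi(z)\ge\Delta$. If the cuts have no common feasible point in $Q$, *reject*.
5. Return to step 2.

The cut in step 4 exists by separation.

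**Lemma 1** *Put $\epsilon_0=L\Delta^2/(2\theta)+\theta\delta$. The test makes at most $n+\lceil\theta J\rceil$ calls. If it rejects, then $f^*\ge\lambda$. If it accepts, then*

$$f(y)-\lambda-\epsilon_0\le2^{-J}\max\{0,\ f(y_0)-\lambda-\epsilon_0\}.$$

*Proof.* Since $n\Delta>V_n$, (2.2) forces rejection at the $n$th cut at the latest. A point with $f\le\lambda$ lies in every $H$ and satisfies every cut, so its existence prevents rejection.

For a short step from $y$ to $y^+$ we have $\|y^+-x\|\le\tau\Delta$. By (1.2),

$$f(y^+)\le m_x(y^+)+\tfrac L2\tau^2\Delta^2+\delta\le(1-\tau)f(y)+\tau(\lambda+\epsilon_0).$$

Finally, $(1-\tau)^{\theta J}\le2^{-J}$. □

**Theorem 2** *There is a method, independent of $\delta$, with at most $1+J(n+\lceil\theta J\rceil)$ calls and error at most*

$$\frac{L\Delta^2}{2\theta}+\theta\delta+2^{-J}L.$$

*Proof.* Query any $x_0\in Q$. Let $y_0$ minimize $m_{x_0}$ on $Q$, with value $\lambda_0$. Then

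$$\lambda_0\le f^*\le f(y_0)\le\lambda_0+L/2+\delta.$$

Bisect $[\lambda_-,\lambda_+]=[\lambda_0,\lambda_0+L/2]$ a total of $J$ times, testing the midpoint from $y_0$. Raise $\lambda_-$ after a rejection and lower $\lambda_+$ after an acceptance.

By Lemma 1 and $\epsilon_0\ge\delta$, we always have $\lambda_-\le f^*$ and hold a point with $f\le\lambda_++\epsilon_0+2^{-J}L/2$. At the end, $\lambda_+-\lambda_-=2^{-J}L/2$. □

**Remark 1** The short step is that of accelerated level methods [11]. Combining it with a point that moves little inside nested sets is the idea of [7, 8]. The constant $\tau$ plays the same role as the constant coefficients after the switch in [1].

## 3 Lower complexity bound

The second bound below is the reduction of [2]. The third uses the local smoothing and decreasing offsets of Guzmán and Nemirovski [4], arranged as a reduction.

**Theorem 3** *In every geometry, with $n=k+1$,*

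$$\mathcal R_k(L,\delta)\ge\max\left\{\frac\delta2,\ \ \rho_k\sqrt{\frac{L\delta}2},\ \ \frac{L\rho_k^2}{60\,n\ln(3n)}\right\}.$$

*Proof.* The answer $m_y=0$ is valid for every function $\delta\|x-x^*\|$ with $x^*\in Q$. Any output is at distance at least $\frac12$ from some $x^*\in Q$. This gives the first bound.

If $h$ is convex and $1$-Lipschitz, the linearizations of $\sqrt{L\delta/2}\,h$ satisfy (1.2). This gives the second bound.

For the third we may assume $\rho_k>0$. Put $\chi=\rho_k/(4n)$ and $\nu=1+1/\ln(3n)$. For $a\in\mathbb R^n$ define

$$\Phi(a)=\max\Big\{\langle b,a\rangle-\tfrac\chi2|b|_\nu^2:\ b\ge0,\ \textstyle\sum_ib_i=1\Big\},$$

where $|\cdot|_\nu$ is the $\ell_\nu$-norm. This function has three properties.

- $\max_ia_i-\chi/2\le\Phi(a)\le\max_ia_i$.
- The function $\frac12|b|_\nu^2$ is $(\nu-1)$-strongly convex in $\ell_\nu$, and $|b|_1\le e|b|_\nu$. Hence $\Phi$ has Lipschitz gradient with respect to $\ell_\infty$, with constant $e^2\ln(3n)/\chi$.
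- The partial derivatives of $\frac12|b|_\nu^2$ lie in $[0,1]$ on the simplex. Hence the maximizer $b=\nabla\Phi(a)$ vanishes at every coordinate with $a_s<\max_ia_i-\chi$.

Take a $k$-call method for the $(0,L)$-oracle, with queries $x_1,\dots,x_k$ and output $x_n$. Given a $1$-Lipschitz convex $h$, let $a_t(x)$ be the linearization of $h$ at $x_t$ minus $2\chi t$. Run the method on

$$F(x)=\beta\,\Phi(a_1(x),\dots,a_n(x)),\qquad\beta=\frac{L\chi}{e^2\ln(3n)}.$$

This convex function has $L$-Lipschitz gradient. For $s>t$ we have $a_s(x_t)\le a_t(x_t)-2\chi$. So $F(x_t)$ and $\nabla F(x_t)$ can be computed from $a_1,\dots,a_t$, and the run can be simulated with $k$ calls to $h$.

We have $F(x_n)/\beta\ge h(x_n)-2\chi n-\chi/2$ and $F/\beta\le h-2\chi$. Therefore $\rho_k\le\mathcal R_k(L,0)/\beta+2\chi n$, which gives $\mathcal R_k(L,0)\ge\beta\rho_k/2$. □

## 4 Link with the rank of a geometry

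**Definition 2** The *rank* $\operatorname{rk}(S,r)$ of $S\subset Q$ at scale $r>0$ is defined recursively. The empty set has rank $-1$, and a nonempty set has rank at least $0$. The rank is at least $d+1$ if, for some unit $u$ and some $b\in\mathbb R$, both $S\cap\{u\le b\}$ and $S\cap\{u\ge b+r\}$ have rank at least $d$.

This is the sequential fat-shattering dimension [12]. We write $\operatorname{rk}(r)=\operatorname{rk}(Q,r)$. It is finite by compactness, and it vanishes for $r>1$.

The next lemma is standard [13, 14, 12]. Cuts are shown one at a time, and we predict their values at an unknown $X\in Q$. A *mistake* is an error of at least $r$. The *record* lists the positions and signs of the mistakes.

**Lemma 2** *There is a predictor with values in $[-1,1]$ that makes at most $\operatorname{rk}(r)$ mistakes. Each prediction depends only on the cuts shown so far and on the record. For $n$ cuts there are at most $(2n+1)^{\operatorname{rk}(r)}$ records.*

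*Proof.* Keep a set $S\ni X$, initially $Q$. Given $\varphi$, let $b^*$ be the infimum of those $b$ for which $S\cap\{\varphi\le b\}$ has the same rank as $S$. Predict $\hat\varphi=\min\{1,b^*+r/2\}$.

Both $S\cap\{\varphi\le\hat\varphi-r\}$ and $S\cap\{\varphi\ge\hat\varphi+r\}$ have smaller rank than $S$. After a mistake, replace $S$ by the one that contains $X$. □

These predictions need not be the values of the cuts at any single point, whereas the cutting game requires points. Daskalakis and Golowich [15] showed how to overcome this in online regression. We prove the form that we need. From now on, $\ell$ is an integer larger than a suitable absolute constant.

**Lemma 3** *If $n\le2^\ell$, $r_0\ge2^{-\ell}$ and $\operatorname{rk}(r_0)\le2^\ell$, then*

$$V_n\le6nr_0+10\,\ell\sum_{r\in\{r_0,2r_0,4r_0,\dots\}}r\operatorname{rk}(r).$$

*Proof.* **Reduction to a finite tree.** By the minimax theorem, the value (2.1) is achieved within $r_0$ by a finitely supported distribution of cuts chosen before $z$. Draw $M=2^{4\ell}$ independent cuts from it, and put $d=\operatorname{rk}(r_0)$.

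By symmetrization, Lemma 2 and the maximal inequality for finitely many Rademacher sums,

$$\mathbb E\sup_{z\in Q}\Big(\mathbb E\varphi(z)-\frac1M\sum_i\varphi^i(z)\Big)\le2\Big(r_0+\frac{2d}M+\sqrt{\frac{2d\ln(2M+1)}M}\Big)\le3r_0.$$

So the uniform distribution on some $M$ cuts achieves (2.1) within $4r_0$. Repeating this gives an $M$-ary tree of depth $n$.

Follow a uniformly random path. Let $\varphi_t^1,\dots,\varphi_t^M$ be the cuts offered at step $t$, and let $X\in Q$ satisfy all the chosen cuts. Then

$$V_n\le4nr_0+\mathbb E\sum_t\frac1M\sum_i\varphi_t^i(X). \tag{4.1}$$

**Counting deep cuts.** Fix $r$ and apply Lemma 2 to the $nM$ offered cuts. For a fixed record, the predictions at a node depend only on that node; predict $0$ if the record has made $S$ empty.

Mark an offered cut if its prediction is at least $r$ and the record lists no mistake there. Let $\alpha_t$ be the marked fraction at step $t$. Since $(1-\alpha)e^\alpha\le1$,

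$$\mathbb E\Big[e^{\sum_t\alpha_t}\,\mathbf 1\{\text{no marked cut is chosen}\}\Big]\le1.$$

For the true record, a marked cut is positive at $X$, so it is never chosen. Summing over all records and using Jensen's inequality, the true record satisfies $\mathbb E\sum_t\alpha_t\le\operatorname{rk}(r)\ln(2nM+1)$.

A cut with $\varphi(X)\ge2r$ is either marked or a mistake. Hence

$$\mathbb E\sum_t\frac1M\#\{i:\varphi^i_t(X)\ge2r\}\le5\ell\operatorname{rk}(r).$$

To finish, insert $x\le2r_0+\sum_r2r\,\mathbf 1\{x\ge2r\}$ in (4.1). □

## 5 Removing small errors without accumulation

We shall need to present almost consistent answers to a method that requires exact ones. Lowering each new answer by the size of the inconsistency produces an error linear in the number of calls, as in the transfer theorem of [16]. Here we tilt the answers, and show that errors of inverse polylogarithmic size can be absorbed completely.

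### 5.1 An inequality for nonnegative vectors

We write $\operatorname{dist}_1$ for distance in the $\ell_1$-norm.

**Lemma 4** *Let $m\ge2$ and $n\le2^{m-1}$. Let $\pi_1,\dots,\pi_n\in\mathbb R^n_+$ and $\lambda_{ts}\ge0$ satisfy $\pi_t\ge\sum_{s<t}\lambda_{ts}\pi_s$ coordinatewise. Then there are sets $I_t\subset\{1,\dots,t-1\}$ with $|I_t|\le2m^3$ and numbers $0\le D_t\le384m^7|\pi_t|_1$ such that*

$$D_t\ge\sum_{s<t}\lambda_{ts}D_s+\beta_t,\qquad\text{where}\quad\beta_t=\sum_{s<t}\lambda_{ts}\operatorname{dist}_1\big(\pi_s,\operatorname{span}\{\pi_i:i\in I_t\}\big).$$

*Proof.* **Step 1: a potential.** Pad the vectors with zeros to $n'=2^{m-1}$ coordinates. For a set $S$ of coordinates write $\langle g,\pi\rangle_S=\sum_{a\in S}g(a)\pi(a)$.

For $t=1,\dots,n$ in turn, remove from $\{0,1\}^{n'}$ a set $C_t$ consisting of the $2^{n'-m+1}$ remaining points with the smallest values of $\langle g,\pi_t\rangle_S$. Let $d_t(S)$ be the largest of these values. Then $0\le d_t(S)\le\sum_{a\in S}\pi_t(a)$.

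For $g\in C_t$ and $s<t$ we have $\langle g,\pi_s\rangle_S\ge d_s(S)$. Hence, for $g,g'\in C_t$,

$$d_t(S)\ge\sum_s\lambda_{ts}\Big\langle\frac{g+g'}2,\pi_s\Big\rangle_S\ge\sum_s\lambda_{ts}\Big(d_s(S)+\frac12\big|\langle g-g',\pi_s\rangle_S\big|\Big). \tag{5.1}$$

Fix $t$ and put $\Gamma(S)=d_t(S)-\sum_s\lambda_{ts}d_s(S)\ge0$. Let $G$ be the matrix with rows $\lambda_{ts}\pi_s$, $s<t$.

If $B\subset S$ has $m$ elements, two distinct points of $C_t$ agree outside $B$, by the pigeonhole principle. Thus (5.1) gives:

(∗) Among any $m$ columns of $G$ with indices in $S$, one is within $\ell_1$-distance $2\Gamma(S)$ of the span of the others.

For $0\le i<m$, let $S_i$ contain each coordinate independently with probability $2^{-i}$. Define

$$d_t=\sum_i2^i\,\mathbb E\,d_t(S_i)\le m|\pi_t|_1,\qquad\Gamma=d_t-\sum_s\lambda_{ts}d_s=\sum_i2^i\,\mathbb E\,\Gamma(S_i).$$

**Step 2: $G$ is close to a matrix of low rank.** We sample and discard columns, in the manner of [17]. Let $Y$ be a set of at least $4m$ column indices, and choose $i$ with $4m\le2^{-i}|Y|<8m$.

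By the inequalities of Chebyshev and Markov, each of the events

$$|S_i\cap Y|\ge m,\qquad\Gamma(S_i)\le4\cdot2^{-i}\Gamma$$

has probability at least $\frac34$. Draw an $m$-set $B$ uniformly from $S_i\cap Y$ when possible, and from $Y$ otherwise. By symmetry, $B$ is a uniform $m$-subset of $Y$.

By (∗), with probability at least $\frac12$ one column of $B$ is within $64m\Gamma/|Y|$ of the span of the others. In a random ordering of $B$, the last column has this property with probability at least $1/(2m)$. So some $m-1$ columns span a space that is this close to at least $|Y|/(2m)$ columns of $Y$.

Replace these columns by their approximations, at a total cost of at most $64m\Gamma$, and delete them from $Y$. Starting from all the columns, fewer than $4m$ remain after at most $2m^2$ repetitions. Keep those unchanged. We obtain a matrix $G'$ of rank at most $2m^2(m-1)+4m\le2m^3$, at entrywise $\ell_1$-distance at most $128m^3\Gamma$ from $G$.

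**Step 3: selection of rows.** For $\zeta>0$ put $\zeta_s=\zeta+|G_s-G'_s|_1$. Among the rows $G'_s/\zeta_s$, choose a basis of maximal volume, indexed by $I$. By Cramer's rule, each $G'_s/\zeta_s$ has coefficients in $[-1,1]$ in this basis. Therefore

$$\operatorname{dist}_1\big(G_s,\operatorname{span}\{G_i:i\in I\}\big)\le(2m^3+1)\zeta_s.$$

Let $\zeta\to0$ along a sequence for which $I$ is constant, and take $I_t=I$. Summing over $s$ gives $\beta_t\le384m^6\Gamma$. The numbers $D_t=384m^6d_t$ have the required properties. □

### 5.2 Greedy correction

We regard $\mathbb R^s$ as a subspace of $\mathbb R^t$ for $s\le t$, with standard basis $e_1,e_2,\dots$. A vector is *sparse* if it has at most $3m^3$ nonzero coordinates.

**Lemma 5** *Let $m\ge2$, $n\le2^{m-1}$ and $\kappa=1/(2000m^7)$. For $t\le n$, let $\|\cdot\|_{(t)}$ be a norm and $\xi_t$ a linear form on $\mathbb R^t$. Assume that*

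- *$\|a\|_{(t)}\le\|a\|_{(s)}$ for $s\le t$ and $a\in\mathbb R^s$;*
- *$|\xi_t(a)|\le\kappa\|a\|_{(t)}$ for every sparse $a\in\mathbb R^t$.*

*For $t=1,2,\dots$ in turn, choose a linear form $\psi_t$ that maximizes $\psi(e_t)$ subject to*

$$\|\psi-\xi_t\|_{(t)}^*\le1,\qquad\psi(e_s)\le\psi_s(e_s)\quad\text{for all }s<t. \tag{5.2}$$

*Then every problem (5.2) is feasible, and $\psi_t(e_t)\ge0$.*

*Proof.* Write $b_s=\psi_s(e_s)$. By the minimax theorem, the optimal value at step $t$ (equal to $-\infty$ in case of infeasibility) is the infimum over $\lambda_{ts}\ge0$ of

$$\sum_{s<t}\lambda_{ts}b_s+\xi_t(y_t)+\|y_t\|_{(t)},\qquad y_t=e_t-\sum_{s<t}\lambda_{ts}e_s. \tag{5.3}$$

We prove by induction that (5.3) is at least $\frac12\|y_t\|_{(t)}$ for all multipliers. This proves the lemma and shows that the infimum is attained.

Take optimal multipliers at the steps before $t$ and arbitrary ones at step $t$. For this argument, let $b_t$ denote the value of (5.3). Define

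$$\pi_s=\|y_s\|_{(s)}\,e_s+\sum_{i<s}\lambda_{si}\pi_i\qquad(s\le t),$$

and apply Lemma 4 to these vectors.

Let $\Theta$ be the linear map sending $e_s$ to $y_s/\|y_s\|_{(s)}$. By induction, $\Theta\pi_s=e_s$. By monotonicity of the norms, $\|\Theta a\|_{(s)}\le|a|_1$ for $a\in\mathbb R^s$.

Fix $s$ and let $Z=\operatorname{span}\{e_i:i\in I_s\cup\{s\}\}$. Its elements are sparse. By the Hahn–Banach theorem, there is a form $w$ that equals $\xi_s$ on $Z$ and has $\|w\|_{(s)}^*\le\kappa$.

For $i<s$ and $a\in Z$, the vector $e_i-a$ is also sparse. Hence

$$|(\xi_s-w)(e_i)|\le2\kappa\inf_{a\in Z}\|e_i-a\|_{(s)}\le2\kappa\operatorname{dist}_1\big(\pi_i,\operatorname{span}\{\pi_j:j\in I_s\}\big).$$

Since $(\xi_s-w)(e_s)=0$, it follows that $\xi_s(y_s)\ge-\kappa\|y_s\|_{(s)}-2\kappa\beta_s$. Therefore

$$b_s\ge\sum_{i<s}\lambda_{si}b_i+(1-\kappa)\|y_s\|_{(s)}-2\kappa\beta_s.$$

Induction on $s$ gives $b_s\ge(1-\kappa)|\pi_s|_1-2\kappa D_s$. By the choice of $\kappa$, this is at least $\frac12|\pi_s|_1\ge\frac12\|y_s\|_{(s)}$. □

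## 6 Bounding the rank by the nonsmooth complexity

Let $N(r)=\min\{j:\rho_j\le r\}$ and $K=2^{\lceil\ell^{3/5}\rceil}$. Fix two scales $A\ge r\ge2^{-\ell}$ and a power of two $T\le\min\{\operatorname{rk}(r),2^\ell\}$. We shall prove

$$T\le5K\operatorname{rk}(A)+K^2(A/r)^4\big(N(r/K)+1\big). \tag{6.1}$$

Put $N=N(r/K)$. We may assume $T\ge K$ and $N<2^\ell$, since otherwise (6.1) is trivial.

Definition 2 provides a binary tree of depth $T$ with a unit functional at each node and a point of $Q$ at each leaf. The functional at a node separates the leaves of its two subtrees by a gap $r$.

Let $X$ be a uniformly random leaf, with branching bits $\sigma_0,\dots,\sigma_{T-1}$. Let $u_j$ be the functional at depth $j$ on its path. It is determined by $\sigma_0,\dots,\sigma_{j-1}$.

We identify $X$ by a sequence of questions. Their answers must have total entropy $T$. On the other hand, a nonsmooth method will let us guess almost all of them.

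### 6.1 Centers and jumps

At each time $j=0,\dots,T-1$ we proceed as follows. Here $S$ is the set of leaves compatible with all previous answers.

1. While there is a subset $S'\subset S$ with $\operatorname{rk}(S',A)<\operatorname{rk}(S,A)$ and $|S'|\ge2^{-2K}|S|$, ask whether $X\in S'$, and update $S$.
2. Let $\mathcal G_j$ be the information now available, and define the *center* $c_j=\mathbb E[X\mid\mathcal G_j]$.
3. Ask the questions described in Subsections 6.2 and 6.3.
4. Ask for $\sigma_j$.

Step 1 terminates because $S$ shrinks with each answer. All choices are made by fixed deterministic rules. Put $c_T=X$.

The *jumps* of a unit functional $w$ after time $s$ are the times $\tau_1<\tau_2<\cdots$ defined as follows. Put $\tau_0=s$, and let $\tau_{i+1}$ be the first $j>\tau_i$ with $|w(c_j)-w(c_{\tau_i})|>3A$.

**Lemma 6** *If $w$ is unit and $\mathcal G_s$-measurable, then, given $\mathcal G_s$, it has at least $i$ jumps after $s$ with probability at most $2^{-Ki}$.*

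*Proof.* Condition on $\mathcal G_s$. Let $b$ be the smallest number with $\mathbb P(w(X)\le b)\ge2^{-2K}$. Since step 1 has stopped, $S\cap\{w\le b\}$ has the same rank as $S$ at scale $A$.

Thus $S\cap\{w\ge b+A\}$ has smaller rank, and so has probability less than $2^{-2K}$. It follows that $\mathbb E\operatorname{dist}(w(X),[b,b+A])\le2^{1-2K}$.

By Doob's maximal inequality, all the values $w(c_j)$, $j\ge s$, lie in $[b-A,b+2A]$, except with probability $2^{1-2K}/A\le2^{-K}$. This proves the case $i=1$. For the general case, condition again at each jump. □

### 6.2 Decomposition into streams

The functional $u_j$ depends on the path, so it may have many jumps before time $j$. We write it as a sum of a few functionals that stay small at the relevant centers.

The idea is to subtract a representative with the same jumps. A representative is specified by its list of jumps, which is short by Lemma 6. The representatives therefore form a much smaller set, and the operation can be repeated.

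A *stream* is a deterministic family of disjoint dyadic intervals of times, called *blocks*, with a common length at least $K/2$. To each block $I$, with first time $s$, it attaches a $\mathcal G_s$-measurable map $F_I$ from the functionals of the tree to unit functionals. Its range $W_I$ must satisfy

$$|w(c_i)|\le4A\qquad\text{for all }w\in W_I\text{ and all }i\text{ in earlier blocks of the stream}. \tag{6.2}$$

The *root* stream has one block, containing all times, and the identity map.

**Representatives.** Fix a block $I$ with first time $s$. Let $w_I^*\in W_I$ maximize $|w(c_s)|$, and put

$$R_sw=\frac{w(c_s)}{w_I^*(c_s)}\,w_I^*,$$

with $0/0=0$.

For $t\in I$ with $t>s$, the *code* of $w\in W_I$ up to $t$ is the list of pairs $(\tau_i,\lfloor w(c_{\tau_i})/A\rfloor)$ with $s=\tau_0\le\tau_i\le t$. Fix an ordering of $W_I$ at time $s$. Let $R_tw$ be the first element with the same code as $w$ up to $t$.

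The map $R_t$ is $\mathcal G_t$-measurable, and $R_{t'}R_t=R_{t'}$ for $s<t'\le t$. Two functionals with the same code differ by at most $7A$ at each of $c_s,\dots,c_t$. Hence, for every $t\in I$ and $w\in W_I$, the functional $\frac12(w-R_tw)$ is unit and

$$\big|\tfrac12(w-R_tw)(c_i)\big|\le4A\qquad\text{for all times }i\le t\text{ of the stream}. \tag{6.3}$$

**Children.** A stream has one child for each power of two $b\ge K/2$ smaller than its block length. The blocks of this child are the right halves $I'=[t,t+b)$ of the dyadic intervals $[t-b,t+b)$ contained in a block $I$. Its maps are

$$F_{I'}=\tfrac12(\mathrm{Id}-R_{t-b})\,R_t\,F_I. \tag{6.4}$$

Earlier blocks of the child lie before $t-b$. So (6.3) gives (6.2) for the child.

Put $h_0=2^\ell$ and $h_{d+1}=12\ell h_d/K$. Let $d_*$ be the first index with $h_{d_*}\le K/2$. Generate children from the root down to depth $d_*$, and set

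$$P=(2\ell)^{d_*+1},\qquad r'=\frac r{3P}.$$

Each stream has at most $\ell$ children, so there are at most $P$ streams. Since $d_*=O(\ell^{2/5})$, any fixed power of $\ell P$ is $o(K)$.

At the first time of each block $I$, in step 3, we **ask for $w_I^*(X)$ to precision $r'$**.

**Remainders.** For a time $j$ in a block $I$ with first time $s$, put

$$t(j)=\begin{cases}\frac K2\lfloor 2j/K\rfloor&\text{at depth less than }d_*,\\ s&\text{at depth }d_*,\end{cases}\qquad v_j=\tfrac12(\mathrm{Id}-R_{t(j)})F_I(u_j).$$

We call $v_j$ the *remainder* of the stream at time $j$. It is unit and $\mathcal G_j$-measurable.

**Lemma 7** *(a) The functional $u_j$ is a linear combination of the remainders at time $j$ and the functionals $w_I^*$ with $I\ni j$. The coefficients are $\mathcal G_j$-measurable, and their absolute values sum to at most $P$.*

*(b) Outside an event of probability $2PT2^{-K/2}$, every stream satisfies, for all its times $i$ and $j$,*

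$$|v_j(c_i)|\le7A,\qquad|v_j(X)|\le7A. \tag{6.5}$$

*Proof.* (a) Let $j\in I$. Starting from $t_0=t(j)$, repeatedly clear the lowest nonzero binary digit, until $s$ is reached. This gives $t_0>t_1>\dots>t_n=s$. The intervals $[t_i,\,2t_i-t_{i+1})$, $i<n$, are exactly the blocks of the children that contain $j$.

Put $w_0=R_{t_0}F_I(u_j)$ and $w_{i+1}=R_{t_{i+1}}w_i$. For $i<n$ we have $w_i=R_{t_i}F_I(u_j)$. Telescoping and (6.4) give

$$F_I(u_j)=2v_j+2\sum_{I'\ni j}F_{I'}(u_j)+w_n,$$

where $I'$ ranges over blocks of the children. The last term is a multiple of $w_I^*$ with coefficient in $[-1,1]$.

Expanding from the root, the coefficients have total absolute value at most $3\sum_{d\le d_*}(2\ell)^d\le P$.

(b) We exclude two kinds of events. First consider a block at depth $d<d_*$, and put $n_d=\lfloor2h_d/K\rfloor$. Exclude the event that $|W_I|\le2^{h_d}$ and some element of $W_I$ has more than $n_d$ jumps after $s$. By Lemma 6, its probability is at most $2^{h_d-K(n_d+1)}\le2^{-K/2}$.

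Outside these events, every block at depth $d$ has $|W_I|\le2^{h_d}$. This holds at the root. If it holds for $I$, the number of codes up to any given time is at most

$$2^{3\ell(n_d+1)}\le2^{12\ell h_d/K}=2^{h_{d+1}}.$$

By (6.4), this bounds $|W_{I'}|$ for the children.

Next fix a stream and a value $t$ of $t(j)$. Consider the set of all possible remainders $v_j$ with $t(j)=t$, given $\mathcal G_t$. Exclude the event that this set has at most $2^{K/2}$ elements and one of them jumps after $t$. Its probability is again at most $2^{-K/2}$.

The size condition holds outside the first kind of event. At depth less than $d_*$, there are fewer than $2^{K/2}$ possible nodes in the next $K/2$ levels of the tree. At depth $d_*$, we have $|W_I|\le2^{K/2}$.

At most $2PT$ events have been excluded. Outside them, (6.3) bounds $v_j$ by $4A$ at the times of the stream up to $t(j)$. Afterwards its value changes by at most $3A$. □

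### 6.3 Prediction by a nonsmooth method

Since $r/K<r'/16$, there is an $N$-call nonsmooth method $\mathcal M$ with worst-case error less than $r'/16$. Each stream runs its own copy. Denote its queries by $z_1,\dots,z_N$ and its output by $z_{N+1}$. For $a\in\mathbb R^t$ write $z_a=\sum_sa_sz_s$.

Take $m=\ell+1$ and $\kappa$ as in Lemma 5, and put

$$\gamma=\frac{r'}{40A},\qquad\eta=\frac{r'}{16(N+2)},\qquad B=\frac{14A}\kappa.$$

At each of its times $j$, the stream makes a prediction $\hat v_j$. We **ask whether $v_j(X)-\hat v_j$ is above $r'$, below $-r'$, or between the two**. The first two answers are *mistakes*, with signs $\varepsilon_j=1$ and $\varepsilon_j=-1$.

**Rounds.** The stream works in rounds. In round $t$, the points $z_1,\dots,z_t$ are known.

Choose a finite set $\mathcal E\subset\mathbb R^t$, containing $0$, such that every sparse $a$ with $|a|_1\le1/\eta$ is within $\ell_1$-distance $\kappa/2$ of $\mathcal E$. A grid on each possible support gives $\ln|\mathcal E|=O(\ell^4)$.

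The expert $a\in\mathcal E$ predicts $Bv_j(z_a)$, truncated to $[-2B/\gamma,2B/\gamma]$. The prediction $\hat v_j$ is the exponentially weighted average of the experts. The weights are updated only at mistakes, the gain of an expert being $\varepsilon_j$ times its prediction.

The round ends after $\mu$ mistakes. With the usual tuning, the regret is at most $(2B/\gamma)\sqrt{2\mu\ln|\mathcal E|}$ [18, Theorem 2.2]. We can thus choose

$$\mu=O\big(\ell^{18}(A/r')^4\big)$$

so that the regret is at most $\mu r'/2$. Summing over the mistakes of the round, define the unit functional

$$\xi_t=-\frac1\mu\sum_j\varepsilon_jv_j.$$

**Closing a round.** At the next time $j'$ of the stream, before predicting, let $U_t$ be the set of unit $w$ with $|w(c_i)|\le7A$ at all times $i\le j'$ of the stream. Define

$$\|a\|_{(t)}=\gamma\max_{w\in U_t}w(z_a)+\eta|a|_1.$$

Solve (5.2) for this norm and the form $a\mapsto\xi_t(z_a)$. The solution can be written as

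$$\psi_t(a)=g_t(z_a)+\langle\zeta,a\rangle,\qquad g_t=\xi_t+\gamma w_t,\quad w_t\in U_t,\quad|\zeta|_\infty\le\eta.$$

Answer the query $z_t$ with the value and the slope of an active piece of

$$f_t=\tfrac12\max_{s\le t}\,(g_s-2\eta s).$$

Then $\mathcal M$ produces $z_{t+1}$ and the next round begins. If (5.2) is infeasible, or if round $N+1$ has been closed, the stream predicts $0$ from then on.

**Lemma 8** *Outside an event of probability $3PT2^{-K/2}$, each stream makes at most $(N+1)\mu$ mistakes.*

*Proof.* Each $w_t$ is $\mathcal G_{j'}$-measurable and satisfies $|w_t(c_{j'})|\le7A$. By Lemma 6, $|w_t(X)|\le10A$ except with probability $2^{-K}$. Exclude these events, of which there are at most $PT$, together with the event of Lemma 7(b).

Consider a completed round, and an expert $a$ whose predictions at the mistakes were not truncated. The regret bound and the definition of a mistake give

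$$-\xi_t(X)\ge r'+\frac1\mu\sum_j\varepsilon_j\hat v_j\ge\frac{r'}2-B\,\xi_t(z_a). \tag{6.6}$$

The choice $a=0$ gives $\xi_t(X)\le-r'/2$.

Now let $a$ be sparse with $\|a\|_{(t)}\le1$. By (6.5), the remainders belong to $U_t$, so $|v_j(z_a)|\le1/\gamma$. Also $|a|_1\le1/\eta$. A nearest $a'\in\mathcal E$ is therefore not truncated.

By (6.5) and (6.6), $-\xi_t(z_{a'})\le7A/B=\kappa/2$. Hence $-\xi_t(z_a)\le\kappa$. The same holds for $-a$. Since the sets $U_t$ decrease, both hypotheses of Lemma 5 are satisfied.

Thus every closed round gives

$$g_t(z_t)\ge-\eta,\qquad g_t(z_s)\le g_s(z_s)+2\eta\quad(s<t),\qquad g_t(X)\le-\frac{r'}2+10\gamma A=-\frac{r'}4.$$

Suppose that round $N+1$ is closed. The function $f_{N+1}$ is convex and $1$-Lipschitz. The middle inequality shows that no later piece exceeds the piece $s$ at $z_s$. So all the answers given to $\mathcal M$ are exact answers for $f_{N+1}$. But

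$$f_{N+1}(z_{N+1})-f_{N+1}(X)\ge-\eta(N+2)+\frac{r'}8=\frac{r'}{16},$$

which contradicts the guarantee of $\mathcal M$. □

### 6.4 Counting the information

**Proof of (6.1).** The answers determine $X$. By the chain rule, $T$ is the expected sum of their conditional entropies, in bits. Let $Z$ be the total number of mistakes. We always have $Z\le PT$, so Lemma 8 gives $\mathbb EZ\le P(N+1)\mu+1$.

There are four kinds of questions.

- **Step 1.** If "yes" has conditional probability $\alpha\ge2^{-2K}$, the entropy is at most $\alpha\log_2(e/\alpha)\le(2K+2)\alpha$. Each "yes" lowers $\operatorname{rk}(S,A)$. The total is at most $(2K+2)\operatorname{rk}(A)$.
- **The values $w_I^*(X)$.** There are at most $2PT/K$ blocks, and each answer needs at most $2\ell$ bits. The total is at most $T/2$.
- **The predictions.** If a mistake has conditional probability $\alpha$, the entropy is at most $\alpha\log_2(2e/\alpha)\le2K\alpha+2^{-K/2}$. The total is at most $2K\,\mathbb EZ+1$.
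- **The bits $\sigma_j$.** If no stream makes a mistake at time $j$, Lemma 7(a) determines $u_j(X)$ to precision $Pr'=r/3$. Then $\sigma_j$ is already known. The total is at most $\mathbb EZ$.

Hence

$$T\le(4K+4)\operatorname{rk}(A)+K\cdot O(\ell^{18}P^5)\,(A/r)^4(N+1).$$

Since $\ell^{18}P^5=o(K)$, this implies (6.1). □

**Theorem 4** *There is an absolute constant $C_1$ such that, with $\Omega=2^{C_1\ell^{4/5}}$, every geometry satisfies*

$$\min\{\operatorname{rk}(r),2^\ell\}\le\Omega\,\big(N(r/\Omega)+1\big)\qquad\text{for all }r\ge2^{-\ell}.$$

*Proof.* Denote the left side by $\hat d(r)$, and let $\Lambda=2^{\ell^{4/5}}$. If $\hat d(r)\ge1$, apply (6.1) with $A=\Lambda r$ and the largest admissible $T$. In all cases,

$$\hat d(r)\le10K\,\hat d(\Lambda r)+2K^2\Lambda^4\big(N(r/K)+1\big).$$

After $\lfloor\ell^{1/5}\rfloor+1$ iterations, the scale exceeds $1$ and the rank is zero. The function $N$ is nonincreasing, and $(10K)^{\ell^{1/5}+1}K^2\Lambda^4=2^{O(\ell^{4/5})}$. □

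## 7 General optimality of the intermediate methods

### 7.1 Proof of Theorem 1

Given $n\ge1$, take $\ell$ to be the larger of $\lceil2\log_2(2n)\rceil$ and a sufficiently large constant. Then $\Omega n<2^\ell$. Put $r_0=\Omega\bar\rho_n\ge2^{-\ell}$.

For $r\ge r_0$ we have $r/\Omega\ge\rho_{n-1}$. Hence $N(r/\Omega)\le n-1$, and

$$\frac r\Omega\,N(r/\Omega)\le\sum_{j<N(r/\Omega)}\rho_j\le n\bar\rho_n.$$

Theorem 4 now gives $\operatorname{rk}(r)<2^\ell$. For $r_0\le r\le1$, it also gives

$$r\operatorname{rk}(r)\le\Omega^2n\bar\rho_n+\Omega\le3\Omega^2n\bar\rho_n.$$

Lemma 3 yields

$$V_n/n=O(\ell^2\Omega^2)\,\bar\rho_n. \tag{7.1}$$

For part (a), set $J=\lceil3\log_2k\rceil+2$ and $n=\lfloor k/(3J^2)\rfloor$. If $n=0$, then $k$ is bounded by an absolute constant. The point $y_0$ from the proof of Theorem 2 then satisfies (1.3).

Otherwise apply Theorem 2 with parameter $\theta'=\min\{\theta,n\}$ and with $\Delta$ equal to twice the bound (7.1). The method makes at most $3J^2n\le k$ calls. Moreover,

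$$\bar\rho_n\le\frac kn\bar\rho_k,\qquad\frac1{\theta'}\le\frac k{n\theta},\qquad2^{-J}L\le\frac{L\bar\rho_k^2}\theta,\qquad\frac kn=O(J^2).$$

This proves (1.3).

For all $b,\delta\ge0$ we have $\min_{1\le\theta\le k}(b/\theta+\theta\delta)\le b/k+2\sqrt{b\delta}+\delta$. This gives the upper bound in (b). The lower bound is Theorem 3. □

### 7.2 The attainable exponents

Let $\mathfrak G$ be any family of geometries, of any dimensions. Its *nonsmooth exponent* $a$ is the supremum of the numbers $a'$ such that $\rho_k=O(k^{-a'})$ uniformly on $\mathfrak G$.

Call $(p,q)$ *attainable* if there are $k$-call methods with error $O(Lk^{-p}+k^q\delta)$, uniformly in the geometry and in $k$, $L$ and $\delta$.

**Theorem 5** *If $(p,q)$ is attainable, then $q\ge0$ and*

$$p\le2a+\min\{q,1\}.$$

*Conversely, $(p,q)$ is attainable whenever $q\ge0$ and $p<2\min\{a,1\}+\min\{q,1\}$.*

*Proof.* For necessity, use Theorem 3 with $L=1$.

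- Letting $\delta\to\infty$ gives $q\ge0$.
- The choice $\delta=k^{-p-q}$ gives $\rho_k=O(k^{-(p-q)/2})$, so $p\le2a+q$.
- The choice $\delta=0$ gives $\rho_k^2=O(k^{1-p}\ln(2k))$, so $p\le2a+1$.

For sufficiency, note that $\bar\rho_k=O(k^{-a'})$ for every $a'<\min\{a,1\}$. Apply (1.3) with $\theta=k^{\min\{q,1\}}$. □

When $a\le1$, this determines the attainable region up to its boundary. Euclidean balls have $a=\frac12$, which gives the trade-off of [1, 2]. In general, with an arbitrarily small loss in the exponent of the $L$-term:

- **Every robust method can be accelerated.** An error bound $O(Lk^{-p}+\delta)$ with $p\le2$ implies the existence of a method with error $O(Lk^{-p-1}+k\delta)$.
- **Every fast method can be made robust.** An error bound $O(Lk^{-p})$ with $p\le3$, assumed only for exact oracles, implies the existence of methods with error $O(Lk^{-(p-1+q)}+k^q\delta)$ for all $q\in[0,1]$.
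- **The ideal method of [1, Section 1.3]**, with rate $k^{-2}$ and no error accumulation, exists exactly when $a\ge1$.

### 7.3 Existence of prox-functions

Theorem 4 also carries the universality of mirror descent [9] from online learning to problem (1.1), with no relation assumed between the set and the norm.

**Theorem 6** *Let $Q=-Q$ have nonempty interior. Suppose that $\rho_k\le C_0k^{-a}$ for all $k\ge1$, where $0<a\le\frac12$. Then for every $s>1/a$ there is a function $d:Q\to[0,C']$, with $C'$ depending only on $C_0$, $a$ and $s$, such that*

$$d(tx+(1-t)y)\le t\,d(x)+(1-t)\,d(y)-\frac{t(1-t)}s\|x-y\|^s\qquad(x,y\in Q,\ 0\le t\le1).$$

*Proof.* Choose $1/a<s_1<s_2<s$. For small $r$, Theorem 4 with $2^\ell$ of order $r^{-s}$ gives $\operatorname{rk}(r)=O(r^{-s_1})$.

Let $\mathfrak R_n$ be the supremum of $\mathbb E\max_{x\in Q}\frac1n\sum_{t\le n}\varepsilon_tu_t(x)$, over predictable unit functionals $u_t$, where the $\varepsilon_t$ are independent random signs. By [12], for $0<\alpha\le1$,

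$$\mathfrak R_n\le4\alpha+\frac{12}{\sqrt n}\int_\alpha^1\sqrt{\operatorname{rk}(r)\ln(2en/r)}\,dr.$$

The choice $\alpha=n^{-1/s_1}$ gives $\mathfrak R_n=O(n^{-1/s_2})$.

By [9, Sections 4 and 5], which extends a theorem of Pisier [19], such a bound yields a function $d$ as stated for every $s>s_2$. Its range depends only on the exponents and on the constant in the bound. □

With this prox-function, mirror descent has error $O(k^{-1/s})$ [9].

**Remark 2** Our results concern the number of oracle calls of deterministic methods. The strategy (2.1) is not claimed to be efficiently computable. We do not know whether $\omega(k)$ can be replaced by a power of $\ln k$, or whether $\bar\rho_k$ can be replaced by $\rho_k$ for polynomial rates faster than $1/k$.

## References

[1] O. Devolder, F. Glineur and Yu. Nesterov. Intermediate gradient methods for smooth convex problems with inexact oracle. *CORE Discussion Paper* 2013/17 (2013).

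[2] O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. *Mathematical Programming*, **146** (2014).

[3] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley (1983).

[4] C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, **31** (2015).

[5] A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM Journal on Optimization*, **28** (2018).

[6] B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026).

[7] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880 (2026).

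[8] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910 (2026).

[9] N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. *NIPS*; arXiv:1107.4080 (2011).

[10] K. Sridharan. *Learning from an Optimization Viewpoint.* PhD thesis; arXiv:1204.4145 (2012).

[11] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, **149** (2015).

[12] A. Rakhlin, K. Sridharan and A. Tewari. Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields*, **161** (2015).

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, **2** (1988).

[14] S. Ben-David, D. Pál and S. Shalev-Shwartz. Agnostic online learning. *COLT* (2009).

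[15] C. Daskalakis and N. Golowich. Fast rates for nonparametric online learning: from realizability to learning in games. *STOC* (2022).

[16] P. Kerger, M. Molinaro, H. Jiang and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. arXiv:2406.00576 (2024).

[17] F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy and D. Woodruff. Algorithms for $\ell_p$ low-rank approximation. *ICML* (2017).

[18] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games.* Cambridge University Press (2006).

[19] G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, **20** (1975).
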